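# A short proof of identification and consistency in quantile regression with a mismeasured covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of the identification and uniform consistency theorems of Schennach (2006) for nonparametric quantile regression with a mismeasured covariate and an instrument, after restoring a centering constant omitted from their statements. Identification is proved under the original hypotheses. Consistency is proved for the original estimator and tuning conditions, provided that the kernel has a bounded derivative and that the first step either satisfies an entropy bound or uses an independent sample. A counterexample shows that the consistency theorem is false if, as in its original statement, the first step is subject to no such restriction.

## 1 Introduction

Measurement error in a covariate distorts conditional quantiles (Chesher (2017)), and correcting the distortion calls for extra information, such as repeated measurements (Firpo, Galvao, and Song (2017)) or instruments. Schennach (2006) studies the model

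$$P[y\le Q_\tau(x^*)\mid x^*]=\tau,\qquad x=x^*+\Delta x, \tag{1}$$

in which $y$, $x$ and an instrument vector $w$ are observed but $x^*$ is not. Her Theorem 1 identifies $Q_\tau$ through an explicit Fourier formula. Her Theorem 2 states that a kernel plug-in version of this formula is uniformly consistent on a compact interval.[^1]

The moment equations behind the formula come from work on conditional means (Hausman, Newey, Ichimura, and Powell (1991), Newey (2001), Schennach (2007)), and their solution through a logarithmic derivative recalls Kotlarski (1967). Schennach (2007) and Zinde-Walsh (2014) analyze such equations with generalized functions. The latter also proves plug-in consistency, but in a weak topology that does not give uniform convergence. We know of no other proof of the uniform result.

We keep Schennach's differential equation and shorten the rest in three ways. First, we recover the conditional distribution from its derivative in $x^*$ by the argument of Gil-Pelaez (1951), a familiar tool in deconvolution (Dattner and Reiser (2013)). This removes the analysis of tails. Second, although the estimator is built from derivatives of kernel regressions, we never show that these derivatives converge. One integration by parts bounds the error of the whole procedure by the error of the regressions themselves. This is the main simplification. Third, a triangle inequality and monotonicity replace the theory of extremum and sieve estimators. Two lemmas then suffice in place of the original six.

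The consistency theorem also needs a repair. The proof of Lemma 2 in Schennach (2006) moves a supremum over parameters outside an expectation. Theorem 3 below shows that the gap cannot be closed under the stated hypotheses. We therefore require either an entropy bound on the first step, as is usual with generated covariates (Mammen, Rothe, and Schienle (2012)), or an independent first-step sample. We also require a bounded derivative of the kernel, which is less than the original proof uses. The only empirical process tools needed are a textbook maximal inequality and the uniform law of large numbers.

[^1]: We refer throughout to the version dated October 22, 2006, and make no claim about the later journal text. Bracketed numbers after our assumptions identify the corresponding assumptions in that version.

## 2 Identification

Write $F(t,q)=P[y\le q\mid x^*=t]$, $z=E[x^*\mid w]$ and $u=z-x^*$. Let $\mathcal X$ be a compact interval of positive length, and let $\mathcal Q$ contain $Q_\tau(t)$ for all $t\in\mathcal X$ and $\tau\in[0,1]$.

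**Assumption 1** [2, 3] *The density of $y$ given $(x^*,w)$ does not depend on $w$; $u$ has a density and is independent of $w$; $E[\Delta x\mid w,y]=0$; and $z$ has support $\mathbb R$.*

In particular, $z=E[x\mid w]$ is observable. So is every quantity in the next definition, except $\phi$.

**Definition 1** *Let $\phi(\zeta)=E[e^{\mathbf i\zeta u}]$ and, for $k=0,1$,*

$$m_k(t,q)=E[(z-x)^k\,1(y\le q)\mid z=t],\qquad \mu_k(\zeta,q)=\int e^{\mathbf i\zeta t}\,\partial_t m_k(t,q)\,dt .$$

*Let $c_\pm(q)=m_0(\pm\infty,q)$ and $c=(c_++c_-)/2$. Let $\sigma(\cdot,q)$ be the Fourier transform of $m_0(\cdot,q)-c(q)$.*

Since $m_0-c$ need not be integrable, the transform of a function $g$ at $\zeta\neq0$ means $\lim_{\epsilon\downarrow0}\int e^{\mathbf i\zeta t-\epsilon|t|}g(t)\,dt$. This agrees with the original convention of splitting off a step function. Inverse transforms are limits of integrals over $\epsilon\le|\zeta|\le R$.

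**Assumption 2** [4] *$\phi$ has no real zero and, for each $q\in\mathcal Q$, $\mu_0(\zeta,q)\ne0$ for almost every $\zeta$.*

**Assumption 3** [5, 6] *$E|u|<\infty$, the density of $u$ is bounded, and $\sup_{q\in\mathcal Q}|\partial_tF(t,q)|\le B(1+|t|)^{-2-\beta}$ for some $B,\beta>0$.*

From Assumption 3 our proof uses only the first moment of $u$ and the integrability of $\partial_tF$.

**Assumption 4** [1] *For $t\in\mathcal X$ and $\tau\in[0,1]$, $Q_\tau(t)$ is the only solution of $F(t,q)=\tau$ in the closure of $\mathcal Q$.*[^2]

**Theorem 1** *Under Assumptions 1–3, for any $q,\tilde q\in\mathcal Q$,*

$$\phi(\zeta)=\exp\left(\int_0^\zeta\frac{\mathbf i\mu_1(\xi,\tilde q)}{\mu_0(\xi,\tilde q)}\,d\xi\right), \tag{2}$$

$$F(t,q)=c(q)+\frac1{2\pi}\int\frac{\sigma(\zeta,q)}{\phi(\zeta)}\,e^{-\mathbf i\zeta t}\,d\zeta. \tag{3}$$

*If Assumption 4 also holds, solving $F(t,q)=\tau$ identifies $Q_\tau$ on $\mathcal X$ for every $\tau\in[0,1]$.*[^3]

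The proof is in the Appendix. Its idea is that $\mu_0$ and $\mathbf i\mu_1$ are the products of $\phi$ and $\phi'$ with a common factor, the transform of $\partial_tF$. Their ratio gives $\phi$, division gives the common factor, and Dirichlet's integral gives $F$.

[^2]: The original assumption does not say where the solution is unique. Uniqueness in $\mathbb R$ implies ours, but it is impossible for $\tau=0$ or $1$.

[^3]: In the original notation, $\mu_k=\sigma_{k\partial z}$, $\sigma=\sigma_{0z}$ and $F-c=s_{0x^*}$. The original quantile equation and estimation criterion compare $s_{0x^*}$ with $\tau$. We add back $c(q)$ in both, since otherwise the equation being solved is $F=\tau+c$.

## 3 Estimation

The variable $z$ is estimated by a preliminary regression of $x$ on $w$.

**Assumption 5** [7, 8] *The observations $(y_i,x_i,w_i)$, $i=1,\dots,n$, are iid, and $z=Z(w,\alpha^*)$. Here $\alpha^*$ uniquely minimizes $E[(x-Z(w,\alpha))^2]$ over a compact subset $\mathcal A$ of a normed space, $Z$ is continuous in $\alpha$, and $E[x^2+\sup_\alpha Z(w,\alpha)^2]<\infty$.*

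Let $\hat\alpha$ be the least squares estimator. For any $\alpha$, let $p(t,\alpha)$ be the density of $Z(w,\alpha)$, and define $m_k$, $\mu_k$ and $\sigma$ with $Z(w,\alpha)$ in place of $z$. Fix $\tilde q\in\mathcal Q$. Define $\phi(\zeta,\alpha)$ by (2), and let $F(\cdot,q,\alpha)-c(q)$ be the inverse Fourier transform (3) of $\sigma/\phi$. As in the original, the assumptions below presuppose that these objects exist. By Theorem 1, $F(t,q,\alpha^*)=F(t,q)$.

**Assumption 6** [9] *The kernel $K$ is symmetric, $\int K=1$, $\int v^jK(v)\,dv=0$ for $0<j<N$, and $\int|v|^N|K(v)|\,dv<\infty$. It has a bounded derivative.*

The original list asks only for differentiability. Its proof, however, uses $\int|\zeta\kappa(\zeta)|\,d\zeta<\infty$ for the transform $\kappa$ of $K$, and this implies that $K'$ is bounded.

**Assumption 7** [10–12, 14] *Uniformly in $\alpha\in\mathcal A$ and $q\in\mathcal Q$: (i) $|\partial_tm_k|\le B(1+|t|)^{-2-\beta}$ for $k=0,1$ and some $B,\beta>0$; (ii) $p$, $m_0p$ and $m_1p$ have bounded $t$-derivatives of orders $1$ and $N$; (iii) $\int|\partial_t^2F(t,q,\alpha)|\,dt$ is bounded. Moreover, (iv) $F(t,q,\alpha)$ is continuous in $\alpha$, uniformly in $(t,q)\in\mathcal X\times\mathcal Q$.*

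The estimator depends on a bandwidth $h$ and on cutoffs $\bar z$ and $\bar\zeta$. We suppress their dependence on $n$.

**Definition 2** *With $Z_i=Z(w_i,\alpha)$, let*

$$\hat m_k(t,q,\alpha)=\frac{\sum_i(Z_i-x_i)^k\,1(y_i\le q)\,K((Z_i-t)/h)}{\sum_iK((Z_i-t)/h)},\qquad \hat\mu_k=\int_{-\bar z}^{\bar z}e^{\mathbf i\zeta t}\,\partial_t\hat m_k\,dt .$$

*Let $\hat\sigma$ be the transform of the function equal to $\hat m_0-c$ on $[-\bar z,\bar z]$ and to $c_\pm-c$ for $\pm t>\bar z$. Define $\hat\phi$ and $\hat F$ by substituting $\hat\mu_k$, $\hat\sigma$ and $\hat\phi$ in (2) and (3), with the integral in (3) restricted to $|\zeta|\le\bar\zeta$.*

This is the estimator of the original Definition 3, in which $c_\pm$ are known. The tuning conditions involve the following bounds.

**Definition 3** *With extrema taken over $\alpha\in\mathcal A$, $|\zeta|\le\bar\zeta$ and $|t|\le\bar z$, let*

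$$\bar\phi=\sup|\phi'/\phi|,\quad \underline\phi=\inf|\phi|,\quad \underline\sigma=\inf|\mu_0(\zeta,\tilde q,\alpha)|,\quad \underline f=\inf p .$$

*Let $T$ be the supremum, over $\alpha$, $q$ and $k$, of the integrals of $|m_0-c_{\operatorname{sgn}t}|$ and of $|\partial_tm_k|$ over $|t|>\bar z$. Set*

$$\Lambda=\frac{\bar\zeta^2\,\bar\phi}{\underline\phi\,\underline\sigma},\qquad r=\left(1+\frac h{\underline f}\right)\left(n^{-1/2}h^{-2}+h^{N-1}\right).$$

**Assumption 8** [13] *$h\to0$, $\bar z\to\infty$, $\bar\zeta\to\infty$ and $\Lambda\,(\bar z r/\underline f+T)\to0$.*

**Assumption 9** [15] *$Q_\tau$ belongs to the set $\mathcal L$ of functions from $\mathcal X$ to $\mathcal Q$ with Lipschitz constant at most a given $C$.*

The estimated quantile function is any

$$\hat Q_\tau\in\arg\min_{Q\in\mathcal L}\int_{\mathcal X}\big(\hat F(t,Q(t),\hat\alpha)-\tau\big)^2dt. \tag{4}$$

It remains to restrict the first step. Let $V=1+\sup_\alpha|x-Z(w,\alpha)|$, so that $E[V^2]<\infty$. Let $M(\epsilon)$ be the smallest number of cells in a partition of $\mathcal A$ such that every cell $\mathcal C$ satisfies

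$$E\Big[V^2\min\Big\{1,\ \sup_{\alpha,\alpha'\in\mathcal C}|Z(w,\alpha)-Z(w,\alpha')|^2\Big\}\Big]\le\epsilon^2 .$$

Assumption 5 already makes $M(\epsilon)$ finite, by dominated convergence and compactness. Only a rate is missing.

**Assumption 10** *Either (a) $\int_0^1\sqrt{\log M(\epsilon)}\,d\epsilon<\infty$, or (b) $\hat\alpha$ is computed from an independent sample whose size tends to infinity.*

Part (a) holds if $\mathcal A$ is finite-dimensional and $Z$ is Lipschitz in $\alpha$ with a constant $b(w)$ such that $E[V^2b^s]<\infty$ for some $s\in(0,2]$, because $M$ is then polynomial in $1/\epsilon$. It also holds for nonparametric classes whose sup-norm metric entropy is $O(\epsilon^{-s})$ with $s<2$. Part (b) allows every compact $\mathcal A$.

**Theorem 2** *Under Assumptions 1–10, $\sup_{t\in\mathcal X}|\hat Q_\tau(t)-Q_\tau(t)|\xrightarrow{p}0$ for any $\tau\in[0,1]$. The same holds if $\mathcal L$ is replaced in (4) by sieves $\mathcal L_n\subset\mathcal L$ that contain a sequence converging uniformly to $Q_\tau$.*

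The proof rests on a deterministic inequality, Lemma 1 in the Appendix. Integrating by parts in $\hat\mu_k$ removes the derivative at the cost of a factor $\bar\zeta$. This factor is recovered because $\sigma=O(1/|\zeta|)$ at all frequencies, a bound that the original proof exploits only near zero. Assumption 8 therefore needs no strengthening.

Assumption 10 serves only to establish the bound (8) below. That bound is weaker than the one asserted in the original Lemma 2, so our argument also applies whenever that assertion is true. The assumption cannot simply be dropped.

**Theorem 3** *There is a model satisfying Assumptions 1–9, with $\mathcal A\subset[0,1]$ and a Gaussian kernel, in which least squares on the same sample gives*

$$\limsup_{n\to\infty}P\Big[\sup_{t\in\mathcal X}|\hat Q_{1/2}(t)-Q_{1/2}(t)|>1/4\Big]=1 .$$

In this example $\hat\alpha$ is consistent, but it overfits a vanishing fraction of the sample, and deconvolution magnifies the resulting error. The example plays no part in the proofs of Theorems 1 and 2.

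## 4 Conclusion

Schennach's identification formula follows from two convolution identities and Dirichlet's integral. Consistency of her estimator follows from one stability inequality and a crude rate for ordinary kernel regression, given a kernel with bounded derivative and a first step that satisfies an entropy bound or uses separate data. Compactness and continuity of the first step alone are not enough.

## A Proofs

We write $a\lesssim b$ when $a$ is at most a constant times $b$, where the constant does not depend on $n$, $\alpha$, $q$, $t$, $\zeta$ or the data. Outer probability is used where needed.

### A.1 Identification

**Proof of Theorem 1.** Since $z-x=u-\Delta x$, Assumption 1 gives

$$m_k(t,q)=E[u^kF(t-u,q)],\qquad k=0,1 .$$

Indeed, the term in $\Delta x$ vanishes on conditioning on $(w,y)$. Conditioning on $(x^*,w)$ then replaces $1(y\le q)$ by $F(z-u,q)$, and $u$ is independent of $w$.

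Let $\lambda$ be the transform of the integrable function $\partial_tF(\cdot,q)$. By Fubini's theorem, $m_k$ has the integrable derivative $E[u^k\partial_tF(t-u,q)]$, and

$$\mu_0=\phi\lambda,\qquad \mathbf i\mu_1=\phi'\lambda .$$

Hence $\mathbf i\mu_1/\mu_0=\phi'/\phi$ almost everywhere. As $\phi$ is continuously differentiable, has no zero and satisfies $\phi(0)=1$, integration gives (2).

Next, integrating by parts on each half-line in the definition of $\sigma$ gives

$$\sigma=\mathbf i\mu_0/\zeta, \tag{5}$$

so that $\sigma/\phi=\mathbf i\lambda/\zeta$. Pairing $\zeta$ with $-\zeta$, we obtain

$$\frac1{2\pi}\int_{\epsilon\le|\zeta|\le R}\frac\sigma\phi\,e^{-\mathbf i\zeta t}d\zeta=\int\partial_sF(s,q)\left[\frac1\pi\int_\epsilon^R\frac{\sin(\zeta(t-s))}\zeta\,d\zeta\right]ds .$$

The bracket is uniformly bounded and tends to $\frac12\operatorname{sgn}(t-s)$. The right side therefore tends to $F(t,q)-\frac12[F(\infty,q)+F(-\infty,q)]$. Bounded convergence in $m_0(t,q)=E[F(t-u,q)]$ shows that $F(\pm\infty,q)=c_\pm(q)$, which proves (3). The last assertion follows from Assumption 4. ∎

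### A.2 Consistency

We may assume that $h\le1$ and $\bar z,\bar\zeta\ge1$. Then $\bar\phi\gtrsim1$, because $u$ is nondegenerate. Also $\underline\phi\le1$, and $\underline\sigma\lesssim1$ by Assumption 7(i). Consequently

$$\Lambda\gtrsim\bar\zeta^2/(\underline\phi\,\underline\sigma)\gtrsim1. \tag{6}$$

**Lemma 1** *Under Assumptions 1–3 and 5–7, there is a constant $A$ with the following property. For any $\alpha\in\mathcal A$, let*

$$\varepsilon=T+\bar z\sup_{k,\ q\in\mathcal Q,\ |t|\le\bar z}|\hat m_k-m_k| .$$

*If $\Lambda\varepsilon\le1/A$, then*

$$\sup_{t\in\mathbb R,\ q\in\mathcal Q}|\hat F(t,q,\alpha)-F(t,q,\alpha)|\le A\,(\Lambda\varepsilon+1/\bar\zeta).$$

**Proof.** Let $0<|\zeta|\le\bar\zeta$. The difference $\hat\sigma-\sigma$ is the transform of a function of $L^1$ norm at most $2\varepsilon$, so $|\hat\sigma-\sigma|\le2\varepsilon$. Integrating by parts,

$$\hat\mu_k-\mu_k=\Big[e^{\mathbf i\zeta t}(\hat m_k-m_k)\Big]_{-\bar z}^{\bar z}-\mathbf i\zeta\int_{-\bar z}^{\bar z}e^{\mathbf i\zeta t}(\hat m_k-m_k)\,dt-\int_{|t|>\bar z}e^{\mathbf i\zeta t}\,\partial_tm_k\,dt .$$

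Hence $|\hat\mu_k-\mu_k|\le4\bar\zeta\varepsilon$. By (6), this is at most $\underline\sigma/2$ if $A$ is large. At $\tilde q$ we then have $|\hat\mu_0|\ge\underline\sigma/2$ and $|\mu_1/\mu_0|\le\bar\phi$, so that

$$\left|\frac{\hat\mu_1}{\hat\mu_0}-\frac{\mu_1}{\mu_0}\right|=\frac{|(\hat\mu_1-\mu_1)-(\mu_1/\mu_0)(\hat\mu_0-\mu_0)|}{|\hat\mu_0|}\lesssim\frac{\bar\zeta\varepsilon\bar\phi}{\underline\sigma}=\frac{\underline\phi\,\Lambda\varepsilon}{\bar\zeta}.$$

Integrating from $0$ to $\zeta$ gives $\phi/\hat\phi=e^v$ with $|v|\lesssim\underline\phi\,\Lambda\varepsilon|\zeta|/\bar\zeta\lesssim1$. Thus

$$|1/\hat\phi|\lesssim1/\underline\phi,\qquad |1/\hat\phi-1/\phi|\lesssim\Lambda\varepsilon|\zeta|/\bar\zeta .$$

Equation (5) holds for every $\alpha$, so Assumption 7(i) gives $|\sigma|\lesssim1/|\zeta|$. Using (6) once more,

$$\left|\frac{\hat\sigma}{\hat\phi}-\frac\sigma\phi\right|\le\frac{|\hat\sigma-\sigma|}{|\hat\phi|}+|\sigma|\left|\frac1{\hat\phi}-\frac1\phi\right|\lesssim\frac\varepsilon{\underline\phi}+\frac{\Lambda\varepsilon}{\bar\zeta}\lesssim\frac{\Lambda\varepsilon}{\bar\zeta}.$$

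The frequencies $|\zeta|\le\bar\zeta$ therefore contribute $O(\Lambda\varepsilon)$ to $\hat F-F$. The others contribute $O(1/\bar\zeta)$, since $|\sigma/\phi|\le\zeta^{-2}\int|\partial_t^2F|\,dt\lesssim\zeta^{-2}$ by Assumption 7(iii). ∎

The next lemma uses the bracketing inequality of van der Vaart and Wellner (1996, Theorem 2.14.2). Let $\mathcal F$ be a class of measurable functions bounded in absolute value by a square-integrable $H$. Let $N_{[\,]}(\delta)$ be the least number of brackets of $L^2$ width $\delta$ that cover $\mathcal F$. For iid observations $W_i$, and up to a universal constant,

$$E\sup_{f\in\mathcal F}\Big|\frac1n\sum_if(W_i)-E[f]\Big|\lesssim\frac{\|H\|_2}{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(\epsilon\|H\|_2)}\,d\epsilon. \tag{7}$$

**Lemma 2** *Under Assumptions 1–3, 5–8 and 10, at $\alpha=\hat\alpha$,*

$$\sup_{k,\ q\in\mathcal Q,\ |t|\le\bar z}|\hat m_k-m_k|=O_p(r/\underline f).$$

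**Proof.** Let $\hat G_k$ be $h^{-1}$ times the sample mean of

$$f=(Z(w,\alpha)-x)^k\,1(y\le q)\,K((Z(w,\alpha)-t)/h).$$

Taking $k=0$ and $q=\infty$ gives the density estimate $\hat p$. These functions $f$ have as envelope a large constant multiple $H$ of $V$.

Suppose that Assumption 10(a) holds. Partition $\mathcal A$ into $M(\epsilon h)$ cells as in the definition of $M$, and $[-\bar z,\bar z]$ into intervals of length at most $\epsilon h$. Since $y$ has no atoms, we can also partition the range of $q$ into $O(\epsilon^{-2})$ intervals $I$ with $E[V^21(y\in I)]\le\epsilon^2$. The kernel is bounded and Lipschitz. On a product cell $\mathcal C\times I\times{}$interval, $f$ therefore oscillates by at most a constant times

$$V\Big(h^{-1}\min\Big\{1,\sup_{\alpha,\alpha'\in\mathcal C}|Z(w,\alpha)-Z(w,\alpha')|\Big\}+\epsilon+1(y\in I)\Big).$$

This function has $L^2$ norm $O(\epsilon)$, so $N_{[\,]}(\epsilon\|H\|_2)\lesssim M(\epsilon h)\,\bar z/(h\epsilon^3)$. The integral in (7) is then $O(h^{-1}+\bar z)$, and $\bar z\le1/\underline f$ because $p$ integrates to one. Under Assumption 10(b), condition on $\hat\alpha$ and use the same argument with that single value of $\alpha$.

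In both cases the centered part of $\hat G_k$ is uniformly $O_p(n^{-1/2}h^{-1}(h^{-1}+\underline f^{-1}))$. At each fixed $\alpha$ its mean is $\int K(v)(m_kp)(t+hv)\,dv=m_kp+O(h^N)$, by Taylor's formula and Assumptions 6 and 7(ii). The same bounds hold for $\hat p$. Hence, at $\hat\alpha$,

$$\sup_{k,\ q\in\mathcal Q,\ |t|\le\bar z}\big(|\hat G_k-m_kp|+|\hat p-p|\big)=O_p(r). \tag{8}$$

By (6) and Assumption 8, $r/\underline f\to0$, so $\hat p\ge\underline f/2$ on $[-\bar z,\bar z]$ with probability tending to one. Moreover, $|m_k|\le E[V]+\int|\partial_tm_k|\,dt\lesssim1$. The claim now follows from

$$\hat m_k-m_k=\big[(\hat G_k-m_kp)-m_k(\hat p-p)\big]/\hat p .\qquad ∎$$

**Proof of Theorem 2.** The least squares criterion is continuous on a compact set and has an integrable envelope. It thus obeys the uniform law of large numbers, and $\hat\alpha\xrightarrow{p}\alpha^*$. By Lemma 2 and Assumption 8, $\Lambda\varepsilon\xrightarrow{p}0$ at $\hat\alpha$. Lemma 1, Assumption 7(iv) and Theorem 1 then give

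$$\delta_n=\sup_{\mathcal X\times\mathcal Q}|\hat F(t,q,\hat\alpha)-F(t,q)|\xrightarrow{p}0 .$$

Let $D(Q)$ be the $L^2(\mathcal X)$ norm of $F(t,Q(t))-\tau$. Let $Q_n$ be $Q_\tau$ or, in the sieve case, its approximation in $\mathcal L_n$. Since $F(t,\cdot)$ is continuous and bounded, $D(Q_n)\to0$. By (4) and the triangle inequality,

$$D(\hat Q_\tau)\le D(Q_n)+2|\mathcal X|^{1/2}\delta_n\xrightarrow{p}0 .$$

It remains to show that $D$ is bounded away from zero on $\mathcal L$ outside any sup-norm ball around $Q_\tau$. Otherwise, some sequence $Q^j\in\mathcal L$ outside the ball has $D(Q^j)\to0$. Along a subsequence, $F(t,Q^j(t))\to\tau$ for almost every $t$. At each such $t$, monotonicity of $F(t,\cdot)$ and Assumption 4 force $Q^j(t)\to Q_\tau(t)$. Functions with a common Lipschitz constant that converge on a dense subset of $\mathcal X$ converge uniformly, which is a contradiction. ∎

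### A.3 A counterexample

**Proof of Theorem 3.** *The distribution of $(y,x^*,z)$.* Let $z$ have finite variance and a smooth positive density $p$, with bounded derivatives, that is constant on $[-8,8]$. Let $u$ be independent of $z$, with density proportional to $e^v$ on an interval of length one placed so that $E[u]=0$. Then $|u|<1$ and $\phi$ has no real zero.

Let $\Gamma$ be the distribution function with density $(t-9)^3e^{9-t}/6$ on $t>9$. Its characteristic function is $\gamma(\zeta)=e^{9\mathbf i\zeta}(1-\mathbf i\zeta)^{-4}$. Given $(z,u)$ with $x^*=z-u=t$, let $y$ be uniform on $[-1,0]$ with probability $\Gamma(t)$, on $[1,2]$ with probability $\Gamma(-t)$, and on $[0,1]$ otherwise. Take $\mathcal X=\mathcal Q=[0,1]$ and $\tilde q=0$. For $q\in\mathcal Q$,

$$F(t,q)=q+(1-q)\Gamma(t)-q\Gamma(-t),$$

so $Q_\tau\equiv\tau$ on $\mathcal X$. Here $\mu_0=\phi\,((1-q)\gamma+q\bar\gamma)$. It has no zero when $q=0$. For every $q$ its zeros are isolated, because $\operatorname{Re}\gamma$ is analytic. On the event $|z|\le8$, $y$ is uniform on $[0,1]$ and independent of $(z,u)$.

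*The instrument and the measurement error.* Let $J$ be independent of $(z,u,y)$, with $P[J=j]=\theta_j=2\cdot3^{-j}$ for $j\ge1$. Let $\psi$ be smooth, with $0\le\psi\le1/4$, equal to $1/4$ on $[-4,4]$ and to $0$ outside $[-5,5]$. Put

$$\eta_j(t)=(j/\theta_j)\sin(2\pi\omega_jt)\,1(0\le t\le1),\qquad g_j(t)=E[\eta_j(t-u)].$$

The function $g_j$ vanishes outside $[-1,2]$. Since the density of $u$ has bounded variation, integration by parts lets us choose the integer $\omega_j$ so large that $|g_j|\le1/4$.

Given $(z,u,y,J)$, draw $b_1,b_2,\dots$ and $\Delta x$ independently. Each $b_l$ is Bernoulli with mean $\psi(z)$. The error $\Delta x$ equals $2$ and $-2$ with probability

$$\pi_J(z,y)=\psi(z)+g_J(z)(1-2y)$$

each, and equals $0$ otherwise. Let $w=(z,J,\sum_lb_l3^{-l})$, which determines every $b_l$. Assumptions 1–4 and 9 hold, and the Gaussian kernel satisfies Assumption 6 with $N=2$.

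*The first step.* Let $\mathcal A=\{0,1,\frac12,\frac13,\dots\}$ and $Z(w,0)=z$. Divide the nonzero parameters into consecutive blocks of sizes $L_1,L_2,\dots$, to be chosen below. For the $l$th parameter of block $j$, set

$$Z(w,\alpha)=z+2b_l\,1(J=j).$$

For each $w$, this differs from $z$ for only finitely many $\alpha$. Hence $Z$ is continuous in $\alpha$, and Assumption 5 holds with $\alpha^*=0$.

Replacing $z$ by $Z(w,\alpha)$ moves observations only within $[-8,8]$. The new density is

$$p_j(t)=p(t)\big[1+\theta_j(\psi(t-2)-\psi(t))\big]\ge\tfrac56\,p(t).$$

The function $m_0$ is unchanged, and $m_1$ increases by $2q\theta_j\psi(t-2)p(t)/p_j(t)$, which vanishes at $\tilde q=0$. Thus $\phi(\cdot,\alpha)$ and $F(\cdot,\cdot,\alpha)$ do not depend on $\alpha$, and Assumption 7 holds. The quantities in Definition 3 do not depend on the block sizes. For fixed cutoffs, $\Lambda$ is finite and $\underline f>0$, while $T\to0$ as $\bar z\to\infty$.

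*The overfitted regressor.* Let $z^{(j)}=z+2\cdot1(J=j,\ \Delta x=2)$. On $[-8,8]\times[0,1]$, the density of $(z^{(j)},y)$ is

$$p(t)\big[1+\theta_j(\pi_j(t-2,y)-\pi_j(t,y))\big].$$

Hence $z^{(j)}$ also has density $p_j$. Using it in place of $z$ leaves $m_0(\cdot,0)$ and $m_1(\cdot,0)$ unchanged, so (2) still returns $\phi$. For general $q$, since $p_j=p$ on $[-1,4]$, it turns $m_0$ into

$$m_0(t,q)+\theta_jq(1-q)[g_j(t-2)-g_j(t)]=E[F_j(t-u,q)],$$

where $F_j=F+\theta_jq(1-q)[\eta_j(t-2)-\eta_j(t)]$. As in the proof of Theorem 1, (3) therefore returns $F_j$. On $\mathcal X\times\mathcal Q$,

$$F_j(t,q)=q-j\,q(1-q)\sin(2\pi\omega_jt). \tag{9}$$

Let $\hat F_j$ be the estimator computed from the iid sample $(y_i,x_i,z_i^{(j)})$. The derivative $\partial_tF_j$ is integrable and of bounded variation, uniformly in $q$. The proof of Lemma 1, which uses $m_1$ only at $\tilde q$, thus applies with constants depending on $j$. So does the proof of Lemma 2 for a single $\alpha$, with bias $O(h)$, because the functions being smoothed are Lipschitz. We can therefore choose, in this order, $\bar\zeta\ge j$, $\bar z\ge j$ and $h\le1/j$ so that for all large $n$:

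(i) $\Lambda(\bar zr/\underline f+T)<1/j$;

(ii) $\sup|\hat F_j-F_j|\le1$ with probability at least $1-1/j$.

*Least squares selects this regressor.* Let $e=x-z=\Delta x-u$. Adding $2$ to a fitted value reduces its squared residual by $4(e-1)$. This is positive if $\Delta x=2$ and negative otherwise. The reduction in the mean squared residual within block $j$ is thus at most the sample mean $R_j$ of $4(e-1)^+1(J=j)$. Equality holds exactly when the fitted values are the $z_i^{(j)}$.

We have $E[R_j]=4\theta_jE[\psi(z)]>0$. The reductions from all later blocks are bounded by the sample mean of $4(e-1)^+1(J>j)$, whose expectation is half as large. The finitely many parameters in earlier blocks give negative expected reductions. Given $L_1,\dots,L_{j-1}$, the law of large numbers provides $n_j>n_{j-1}$ at which (i) and (ii) hold and:

(iii) with probability at least $1-1/j$, $R_j$ exceeds the reduction from every parameter outside block $j$.

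Given the other variables in this sample, the vectors $(b_{il})_{i\le n_j}$ are iid in $l$. Each attains $R_j$ with positive probability, because $\psi<1$ and $\Delta x_i=2$ implies $\psi(z_i)>0$. We may therefore choose $L_j$ so large that:

(iv) with probability at least $1-1/j$, some parameter in block $j$ attains $R_j$.

Use the tuning parameters of stage $j$ for $n_j\le n<n_{j+1}$. By (i), Assumption 8 holds. At $n=n_j$, with probability at least $1-3/j$, the fitted values are the $z_i^{(j)}$ and $\hat F(\cdot,\cdot,\hat\alpha)$ is within $1$ of $F_j$.

On this event, take $\tau=1/2$ and apply (9). The square root of the criterion in (4) is at most $3/2$ at $Q\equiv0$. If $\sup|Q-1/2|\le1/4$, then $Q(1-Q)\ge3/16$, and it is at least $3j/(16\sqrt2)-5/4$. For $j\ge23$, no such $Q$ can be a minimizer. ∎
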